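\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tS}{\tilde{\mathbf{S}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
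\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Orb}{\operatorname{Orb}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Worst-Case $\sqrt N$ Gap Between Distributional and Same-Seed Stability in Graph Signal Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative model for graph signals should reproduce the data distribution, and its output for a fixed random seed should change little when the graph is perturbed. We show that these goals can be incompatible for every architecture, even when the data are stable and easy to generate. For all large $N$, we construct a permutation-equivariant family of signal distributions on $N$-node graphs. Within a constant spectral distance of any graph, the family has an exact generator whose Lipschitz constants in the Gaussian seed and, per node, in the graph do not depend on $N$. Yet there is a set of bounded-degree graphs such that any sampler with same-seed sensitivity $\Lambda\ge1$ attains a small fixed per-node Wasserstein error on at most a fraction $\exp(1-cN/(\Lambda^2\log N))$ of that set. Accuracy on the whole set thus forces sensitivity of order at least $\sqrt{N/\log N}$. A second, multimodal family is stable in the Frobenius norm and forces sensitivity of order $\sqrt N$ for infinitely many $N$. For bounded signals at fixed accuracy, this matches the upper bound from correlated sampling. Consequently, when one model must serve many graphs, enforcing size-independent stability can make accurate generation impossible.
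\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{low} matching \cite{lipman} and diffusion models are now used to synthesize signals on the nodes of a network. In applications such as wireless resource allocation, a single model serves many graphs and receives the graph as an input at sampling time \cite{uslu}. This input is usually an estimate, so its errors should have a limited effect on the output. Building on stability results for graph neural networks (GNNs) \cite{gama}, Schmidt and Mateos bounded this effect for GNN-parametrized flows \cite{sm}, and later for filtered stochastic dynamics \cite{sm2}. They also penalized the Lipschitz constant of the vector field during training. Their experiments showed better robustness at no cost in sample quality. This paper asks whether robustness and quality can always be had together.

\noindent\textbf{Two notions of stability.} The analysis in \cite{sm} runs the generator on two nearby graphs with the same seed and bounds the distance between the outputs. This \emph{same-seed} variation is also the robustness metric in the experiments. Since a common seed is a coupling, a Wasserstein bound on the generated distributions follows.

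A stable and accurate generator can therefore exist only if the data distribution itself varies slowly with the graph. One may hope that this condition is also sufficient. A more modest hope is that it suffices when a stable generator is already available around each graph, because then the only remaining task is to merge the local generators into one. We show that both hopes fail, and we determine by how much.

\noindent\textbf{Innovations in context.} Positive answers are known under additional regularity. Chewi, Eichinger and Pooladian \cite{cep} prove that the Kim--Milman flow map is Lipschitz in its target for the Wasserstein distance, up to a logarithm, when one target is sufficiently regular. Without regularity, one seed can serve many distributions through correlated sampling \cite{kt}. The closest quantitative result to ours is by Li and Anantharam \cite{la}. They show that coupling \emph{all} distributions on $\R^N$ at once, with exact marginals, loses a factor $\Theta(N^{q/2})$ for the cost $\|\bx-\bx'\|^q$, $0<q<1$. Their lower bound does not require the distributions to be easy to generate, or to depend stably on a graph.

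Related questions arise for Lipschitz graph algorithms \cite{ky} and for representations of Markov kernels by continuous random maps \cite{jkr}. Topology can also rule out a continuous choice of orbit representatives \cite{dls}, but such statements do not quantify the sensitivity of a randomized, approximate sampler. In spin glasses, stable samplers are excluded by showing that the target distribution is itself unstable \cite{ems}. That argument is unavailable for stable data.

Our main contribution, Theorem \ref{thm:main}, is a nearly maximal separation for distributions that are as tame as the theory in \cite{sm} could ask. Each one is a one-hop Lipschitz function of white noise, and this function can be chosen to vary stably over any spectral ball of a fixed radius. Still, a sampler of bounded sensitivity is accurate on only an $e^{-cN/\log N}$ fraction of a certain family of graphs. The lower bound holds for every measurable sampler, so it covers flows, diffusions and their discretizations. We also (i) identify the exact worst-case order $\sqrt N$ for general stable data; and (ii) derive a limit on what stability regularization can achieve.

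The proofs borrow several ideas. Khot and Naor \cite{kn} used Fourier analysis on quotients by codes to study transportation metrics. Chatterjee \cite{chatterjee} used a symmetry to force high Fourier degree, and hence noise sensitivity. Our code is a variant of the lifted product of Panteleev and Kalachev \cite{pk1}, analyzed with their partial-sum argument. We add a sign twist that removes the homology of their complex, which is what makes each distribution easy to generate.

\noindent\textbf{Paper outline.} Section \ref{sec:prelim} defines the two notions of stability. Section \ref{sec:codes} turns linear codes into families of graphs on which samplers are unstable. Section \ref{sec:main} states the main theorem and examines its sharpness. Section \ref{sec:reg} draws the consequences for training, and Section \ref{sec:conc} discusses limitations. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

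We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\bq|$ for the number of nonzero entries of a vector $\bq$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

\subsection{Signal Models and Graph Perturbations}

A weighted undirected graph on $N$ nodes is represented by a graph shift operator (GSO) in the set $\cS$ of symmetric $N\times N$ matrices. Let $\cP$ be the set of permutation matrices and $W_2$ the 2-Wasserstein distance.

\begin{definition}[Stable signal model]
A signal model assigns to each $\bS\in\cS$ a distribution $\mu_{\bS}$ on $[-1,1]^N$, equivariantly: if $\bx\sim\mu_{\bS}$ and $\bP\in\cP$, then $\bP^\top\bx\sim\mu_{\bP^\top\bS\bP}$. It is $K$-stable if, for all $\bS,\tS\in\cS$,
\begin{equation}\label{eq:stable}
W_2(\mu_{\bS},\mu_{\tS})\le K\sqrt N\,\|\bS-\tS\|_2 .
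\end{equation}
\end{definition}

The factor $\sqrt N$ is the scale of the signals, so $K$ is a per-node constant.

We call $\tS$ an \emph{$\varepsilon$-perturbation} of $\bS$ if
\begin{equation}\label{eq:pert}
\tS=\bS+\tfrac12(\bE\bS+\bS\bE),\quad \bE\text{ diagonal},\quad\|\bE\|_2\le\varepsilon .
\end{equation}
This is the relative perturbation model of \cite{gama,sm}. Restricting $\bE$ to be diagonal only strengthens our lower bounds. If $\|\bS\|_2\le1$, then \eqref{eq:pert} gives $\|\tS-\bS\|_2\le\varepsilon$. As in the proofs and experiments of \cite{sm}, outputs are compared under the permutation that best aligns the two graphs. In our examples this is the identity.

\subsection{Samplers and Flow Models}

A \emph{sampler} is a measurable map $\Phi(z;\bS)\in\R^N$. The seed $z$ lives in an arbitrary probability space, and its distribution does not depend on $\bS$. The same-seed variation is
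\[
V_\Phi(\bS,\tS):=\E_z\|\Phi(z;\bS)-\Phi(z;\tS)\| .
\]

\begin{definition}[Accuracy and sensitivity]
Let $\cA\subseteq\cS$. A sampler is $\eta$-accurate on $\cA$ if, for every $\bS\in\cA$, the law of $\Phi(z;\bS)$ is within $\eta\sqrt N$ of $\mu_{\bS}$ in $W_2$. It has sensitivity at most $\Lambda$ on $\cA$ if
\[
V_\Phi(\bS,\tS)\le\Lambda\sqrt N\,\|\bS-\tS\|_2\quad\text{for all }\bS,\tS\in\cA .
\]
\end{definition}

A flow model draws $\bx_0\sim\mathcal N(\mathbf 0,\bI)$, solves $\frac{d}{dt}\bx_t=u_t(\bx_t;\bS)$, and returns $\bx_1$. The field is assumed Lipschitz in the state, with constant $M$, and piecewise continuous in time. We call the flow \emph{$(m,\Gamma,R)$-regular on $\cA$} if, for all $\bS,\tS\in\cA$ and all $t,\bx,\bx'$,
\begin{align*}
\langle u_t(\bx;\bS)-u_t(\bx';\bS),\bx-\bx'\rangle&\le m\|\bx-\bx'\|^2,\\
\|u_t(\bx;\tS)-u_t(\bx;\bS)\|&\le\Gamma\|\tS-\bS\|_2(\|\bx\|+\sqrt N),
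\end{align*}
and $\E\|\bx_t\|\le R\sqrt N$. For two trajectories with the same seed,
\[
\tfrac{d}{dt}\|\tilde\bx_t-\bx_t\|\le m\|\tilde\bx_t-\bx_t\|+\Gamma\|\tS-\bS\|_2(\|\bx_t\|+\sqrt N).
\]
As in \cite[Thm.~1]{sm}, Gr\"onwall's inequality shows that the sensitivity on $\cA$ is at most
\begin{equation}\label{eq:gronwall}
\Omega\,\Gamma(1+R),\qquad \Omega:=\int_0^1e^{mt}\,dt .
\end{equation}

\subsection{Objective and Scope}

Given a stable signal model and a small fixed accuracy, we seek the least sensitivity that a sampler can have on a family of graphs. The lower bounds make no assumption on architecture, training, equivariance, or regularity in the seed. They concern the worst case over signal models.

\section{Graph Families from Linear Codes}\label{sec:codes}

The basic obstruction is that of taking a cube root on the unit circle. The set of three roots moves continuously, but any rule that selects one of them must jump somewhere. On one circle this is harmless, since a jump at a random position is rarely met. We use a code to link many circles so that large jumps occur near almost every point.

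\subsection{Graphs that Encode an Orbit}\label{sec:encode}

Let $\T\subset\mathbb C$ be the unit circle and $\omega=e^{2\pi\mathrm i/3}$. Represent the field $\F$ by $\{-1,0,1\}$. Write $\by^{\bq}=\prod_jy_j^{q_j}$ and $\omega^{\bb}=(\omega^{b_j})_j$, and let $\odot$ be the entrywise product.

Let $\cC=\ker\bH\subseteq\F^n$ be a linear code. Suppose that $\bH$ has rows $\bh_1,\dots,\bh_r$ and at most $\Delta$ nonzero entries in each row and column, where $\Delta\ge3$. For $\by\in\T^n$, define
\begin{align*}
\Orb(\by)&:=\{\omega^{\bb}\odot\by:\bb\in\cC\},\\
J(\by)&:=(y_1^3,\dots,y_n^3,\by^{\bh_1},\dots,\by^{\bh_r}).
\end{align*}
Then $J(\by)=J(\by')$ exactly when $\Orb(\by)=\Orb(\by')$. List the real and imaginary parts of $J(\by)$ as $\phi_a(\by)\in[-1,1]$, for $a=1,\dots,2(n+r)$.

We store these numbers in edge weights. Take a graph on $N$ nodes with maximum degree at most $\Delta$, and choose $2(n+r)$ pairwise nonadjacent, nonisolated \emph{control nodes}. Put $\kappa=1/(5\Delta)$. Every edge at the $a$-th control node receives the weight
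\[
\kappa\,\big(3+\phi_a(\by)\big),
\]
and the other edges receive fixed weights in $[\kappa,5\kappa]$. The resulting adjacency matrix $\bS(\by)$ depends only on $\Orb(\by)$ and satisfies $\|\bS(\by)\|_2\le1$. Let
\[
\cB:=\{\bS(\by):\by\in\T^n\},
\]
and let $\Q$ be the law of $\bS(\by)$ for uniform $\by$. Finally, choose $2n$ \emph{signal nodes}, and identify $\mathbb C^n$ with the signals supported on them.

Setting $E_{aa}=2(\phi_a(\by')-\phi_a(\by))/(3+\phi_a(\by))$ at the control nodes, and zero elsewhere, shows that
\begin{equation}\label{eq:rel}
\bS(\by')\text{ is a }\big(\Delta\|\by-\by'\|_\infty\big)\text{-perturbation of }\bS(\by).
\end{equation}
Moreover, changing one entry of $\by$ changes at most $2\Delta(\Delta+1)\le3\Delta^2$ edge weights.

\subsection{Instability of Samplers}

We need linear functionals that rarely detect a light codeword, but that cannot be computed from few code symbols.

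\begin{definition}[Hiding code]\label{def:hiding}
Let $w>0$ and $B\ge1$. The code $\cC$ is $(w,B)$-hiding if there is a random linear functional $\chi:\cC\to\F$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\Pr[\chi(\bb)\ne0]\le B|\bb|/n$ for every $\bb\in\cC$;
\item for every value of $\chi$, each $\bq\in\F^n$ with $\langle\bq,\bb\rangle=\chi(\bb)$ for all $\bb\in\cC$ satisfies $|\bq|\ge w$.
\end{enumerate}
\end{definition}

\begin{proposition}[Instability near the orbits]\label{prop:chaos}
Let $\cC$ be $(w,B)$-hiding, let $\gamma=1/(10B)$, and let $\cA\subseteq\cB$ be measurable. Suppose that a sampler satisfies
\begin{equation}\label{eq:valid}
\E_z\dist\big(\Phi(z;\bS(\by)),\Orb(\by)\big)\le\gamma\sqrt n
\end{equation}
whenever $\bS(\by)\in\cA$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\varepsilon\le\gamma$. If $V_\Phi\le2\gamma\sqrt n$ for all pairs in $\cA$ related by an $\varepsilon$-perturbation, then
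\[
\Q(\cA)\le\exp\big(1-\varepsilon^2w/(28\Delta^2)\big).
\]
\item Let $s\le\gamma^2n/4$ be a positive integer. If $V_\Phi\le2\gamma\sqrt n$ for all pairs in $\cA$ that differ in at most $3\Delta^2s$ edge weights, then $\Q(\cA)\le\exp(1-sw/n)$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} See Appendix \ref{app:chaos}.

Condition \eqref{eq:valid} only asks that outputs lie near the orbit. Giving up sample diversity therefore does not restore stability.

\subsection{A Hiding Code with a Sparse Generator}

A code of linear dimension and linear minimum distance is hiding. Its orbits, however, consist of many distant points, which a Lipschitz flow would already struggle to generate on one fixed graph. To remove this difficulty, we need a hiding code whose codewords are local functions of independent symbols.

\begin{proposition}[Sparse hiding codes]\label{prop:code}
For every sufficiently large $N$ there are an even $n\in[N/16,N/8]$ and matrices $\bG\in\F^{n\times(n/2)}$ and $\bH\in\F^{(n/2)\times n}$, with at most $C$ nonzero entries in each row and column, such that $\operatorname{im}\bG=\ker\bH$ and this code is $(cN/\log N,\,C)$-hiding.
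\end{proposition}

\noindent\textit{Proof.} See Appendix \ref{app:code}.

\section{Local and Global Stability of Generators}\label{sec:main}

\subsection{Stable Local Generators that Cannot Be Merged}

We now place a slightly smoothed uniform distribution on each orbit, and extend the resulting model to all GSOs.

\begin{theorem}[Local but not global stability]\label{thm:main}
There are constants $c,C>0$ such that, for every sufficiently large $N$, there exist a $C$-stable signal model, a family $\cB$ of weighted adjacency matrices of maximum degree at most $C$ and spectral norm at most one, and a probability measure $\Q$ on $\cB$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Local generation.} For every $\bS_0\in\cS$ there is a map $f(\bx;\bS)$, defined for $\|\bS-\bS_0\|_2\le c$, such that $f(\bx_0;\bS)\sim\mu_{\bS}$ when $\bx_0\sim\mathcal N(\mathbf0,\bI)$, and
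\begin{multline}\label{eq:local}
\|f(\bx;\bS)-f(\tilde\bx;\tS)\|\\ \le C\|\bx-\tilde\bx\|+C\sqrt N\,\|\bS-\tS\|_2 .
\end{multline}
The output at each node depends on $\bx$ only through at most $C$ neighbors of that node.
\item \textbf{Global obstruction.} Let $\Phi$ be any sampler that is $c$-accurate on a measurable set $\cA\subseteq\cB$, and let $0<\varepsilon\le c$. If $V_\Phi\le c\sqrt N$ for all pairs in $\cA$ related by an $\varepsilon$-perturbation, then
\begin{equation}\label{eq:global}
\Q(\cA)\le\exp\Big(1-\frac{c\,\varepsilon^2N}{\log N}\Big).
\end{equation}
If instead $V_\Phi\le c\sqrt N$ for all pairs in $\cA$ that differ in at most $t\le cN$ edge weights, then $\Q(\cA)\le\exp(1-ct/\log N)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} See Appendix \ref{app:main}.

Consider a sampler that is $c$-accurate on half of $\cB$. By \eqref{eq:global}, some perturbation of size $\mathcal O(\sqrt{\log N/N})$ moves its output by a constant per node, in the root mean square sense. So does some change of $\mathcal O(\log N)$ edge weights. Taking $\varepsilon=c/\Lambda$ gives the tradeoff between sensitivity and coverage.

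\begin{corollary}[Coverage of a stable sampler]\label{cor:cover}
For the model of Theorem \ref{thm:main}, suppose that a sampler is $c$-accurate and has sensitivity at most $\Lambda$ on a measurable set $\cA\subseteq\cB$, where $\Lambda\ge1$. Then
\[
\Q(\cA)\le\exp\Big(1-\frac{cN}{\Lambda^2\log N}\Big).
\]
\end{corollary}

Covering $\cB$ with accurate models of bounded sensitivity thus requires a number of models that is exponential in $N/\log N$. By \eqref{eq:rel}, $e^{\mathcal O(N)}$ of the local generators suffice. Up to the logarithm in the exponent, one can do no better than to keep a separate model for each small ball of graphs.

The obstruction is not computational. Given $\bS(\by)$, one finds a point of $\Orb(\by)$ by taking arbitrary cube roots and solving a linear system over $\F$. The map $f$ then yields exact samples.

\subsection{The Exact Worst-Case Order}

The next bound combines Gaussian smoothing with correlated sampling \cite{kt,la}. The argument is standard, and we include it to calibrate the lower bounds.

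\begin{proposition}[General upper bound]\label{prop:upper}
For every $K$-stable signal model and every $\eta>0$, there is a sampler that is $\eta$-accurate and has sensitivity at most $2K\sqrt N/\eta$ on all of $\cS$.
\end{proposition}

\noindent\textit{Proof.} See Appendix \ref{app:upper}.

Hence the sensitivity forced by Theorem \ref{thm:main} is the largest possible, up to a factor $\sqrt{\log N}$. If multimodal distributions are allowed, this factor can be removed. The data can then also be made stable in a stronger sense, under which a few edge changes have a bounded \emph{total} effect on the distribution.

\begin{theorem}[Sharp gap under Frobenius stability]\label{thm:frob}
There are constants $c,C>0$ such that, for infinitely many $N$, there exist a signal model with
\begin{equation}\label{eq:frob}
W_2(\mu_{\bS},\mu_{\tS})\le C\|\bS-\tS\|_F\quad\text{for all }\bS,\tS\in\cS,
\end{equation}
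and a family $\cB$ of weighted adjacency matrices of maximum degree at most $C$ and spectral norm at most one, with the following property. Every sampler that is $c$-accurate on $\cB$ has $V_\Phi\ge c\sqrt N$
\begin{enumerate}[label=(\roman*)]
\item for some pair in $\cB$ related by a $(C/\sqrt N)$-perturbation, and
\item for some pair in $\cB$ that differs in at most $C$ edge weights.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} See Appendix \ref{app:frob}.

For both pairs, the two distributions are at distance $\mathcal O(1)$, while the variation has the order of the diameter of $[-1,1]^N$. Since $\|\cdot\|_F\le\sqrt N\|\cdot\|_2$, condition \eqref{eq:frob} implies \eqref{eq:stable}. Theorem \ref{thm:frob} and Proposition \ref{prop:upper} therefore match.

\begin{corollary}[Worst-case sensitivity]
Fix $K\ge C$ and $0<\eta\le c$. For the sizes $N$ in Theorem \ref{thm:frob}, the least sensitivity of an $\eta$-accurate sampler on $\cS$, in the worst case over $K$-stable signal models, is $\Theta(\sqrt N)$.
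\end{corollary}

\section{Implications for Training Regularization}\label{sec:reg}

Regularized flow matching \cite{sm} penalizes an upper bound on $M$, in order to keep the factor $\Omega$ in \eqref{eq:gronwall} small. For the data of Theorem \ref{thm:main}, the cost of doing so depends on how many graphs the model must serve.

\begin{corollary}[Regular flows]\label{cor:flow}
For the model of Theorem \ref{thm:main} and all sufficiently large $N$:
\begin{enumerate}[label=(\roman*)]
\item For every $\eta\in(0,1)$ and every spectral ball of radius $c$, some flow is $\eta$-accurate and $(C,C,C)$-regular on that ball, with $M\le C\log(e/\eta)$.
\item Every flow that is $c$-accurate and $(m,\Gamma,R)$-regular on a set $\cA\subseteq\cB$ with $\Q(\cA)\ge1/2$ satisfies
\[
\Omega\,\Gamma(1+R)\ge c\sqrt{N/\log N}.
\]
If $\Gamma$ and $R$ are bounded independently of $N$, then $M\ge(\tfrac12-o(1))\log N$.
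\end{enumerate}
\end{corollary}

\noindent\textit{Proof.} See Appendix \ref{app:flow}.

Part (i) is consistent with the experiments in \cite{sm}, where a model is trained on one nominal graph and tested on perturbations of it. Part (ii) shows that success in this test, even at every nominal graph, does not imply that a single robust conditional model exists.

The restriction matters even to a user who never reuses a seed. If training keeps $m$, $\Gamma$ and $R$ bounded on $\cB$, then Corollary \ref{cor:cover} shows that the generated \emph{distribution} is inaccurate on almost all of $\cB$. Neither more data nor a larger network changes this while the three constants stay bounded.

\section{Conclusion}\label{sec:conc}

Stability of a signal distribution with respect to its graph does not guarantee a stable generator. At fixed accuracy, the worst-case loss is of order $\sqrt N$. Nearly all of this loss persists when the data have exact Lipschitz generators around every graph, so it comes from the incompatibility of those generators with one another.

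The examples are designed for the worst case, and the accuracy threshold $c$ is small. We do not claim that measured data behave in this way. The local flows in Corollary \ref{cor:flow} have node-dependent parameters and need not be convolutional GNNs, and the sampler in Proposition \ref{prop:upper} is not a flow. It remains open whether the logarithm in Theorem \ref{thm:main} can be removed, and whether its properties can be combined with \eqref{eq:frob}.

\appendices

\section{Instability Near the Orbits}\label{app:chaos}

\begin{proof}[Proof of Proposition \ref{prop:chaos}]
In each case we construct a random $\bzeta\in\T^n$ and a number $p>0$ such that
\begin{equation}\label{eq:noise}
\|\bzeta-\mathbf1\|\le\gamma\sqrt n,\qquad 0\le\E\,\bzeta^{\bq}\le e^{-p|\bq|}
\end{equation}
for all $\bq\in\mathbb Z^n$.

For (i), put $\theta=\varepsilon/(2\Delta)$ and $\zeta_j=e^{\mathrm i\theta(U_j-U_j')}$, where all $U_j,U_j'$ are independent and uniform on $[-1,1]$. For a nonzero integer $q$,
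\[
\E\,\zeta_j^{q}=\Big(\frac{\sin\theta q}{\theta q}\Big)^2\le\frac{\sin\theta}{\theta}\le1-\frac{\theta^2}7 .
\]
Thus \eqref{eq:noise} holds with $p=\varepsilon^2/(28\Delta^2)$. By \eqref{eq:rel}, $\bS(\by\odot\bzeta)$ is an $\varepsilon$-perturbation of $\bS(\by)$.

For (ii), draw $s$ indices uniformly with replacement. Let $\bzeta$ have independent uniform phases at the indices drawn, and ones elsewhere. Then $\E\,\bzeta^{\bq}=(1-|\bq|/n)^s$ and $\|\bzeta-\mathbf1\|\le2\sqrt s$, so \eqref{eq:noise} holds with $p=s/n$. At most $3\Delta^2s$ edge weights change.

In both cases we must show that $\alpha:=\Q(\cA)\le e^{1-pw}$. Suppose otherwise. Let $Y=\{\by:\bS(\by)\in\cA\}$, which is a union of orbits and has measure $\alpha$. Let $\pi_z(\by)$ be the point of $\Orb(\by)$ nearest to $\Phi(z;\bS(\by))$, with ties broken lexicographically in $\R^N$. It depends on $\by$ only through its orbit. Define $\bb_z(\by)\in\cC$ by $\pi_z(\by)=\omega^{-\bb_z(\by)}\odot\by$. Then
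\[
\bb_z(\omega^{\bb}\odot\by)=\bb_z(\by)+\bb\qquad\text{for all }\bb\in\cC .
\]

Fix $z$ and $\chi$, and set $g(\by)=1_Y(\by)\,\omega^{\chi(\bb_z(\by))}$. This function satisfies $g(\omega^{\bb}\odot\by)=\omega^{\chi(\bb)}g(\by)$. In its Fourier series $\sum_{\bq}\hat g(\bq)\by^{\bq}$, a coefficient can therefore be nonzero only if $\langle\bq,\bb\rangle=\chi(\bb)$ modulo $3$ for all $\bb\in\cC$. By Definition \ref{def:hiding}(b), this forces $|\bq|\ge w$.

Let $\by$ be uniform and independent of $\bzeta$, and put $\by'=\by\odot\bzeta$. Parseval's identity and \eqref{eq:noise} give
\begin{align*}
\E\,g(\by')\overline{g(\by)}&=\sum_{\bq}|\hat g(\bq)|^2\,\E\,\bzeta^{\bq}\le\alpha e^{-pw},\\
\Pr[\by,\by'\in Y]&=\sum_{\bq}|\widehat{1_Y}(\bq)|^2\,\E\,\bzeta^{\bq}\ge\alpha^2 .
\end{align*}
From now on, condition on $\by,\by'\in Y$. This event involves neither $z$ nor $\chi$. Put $\bb=\bb_z(\by')-\bb_z(\by)$. The conditional mean of $\operatorname{Re}\omega^{\chi(\bb)}$ is at most $e^{-pw}/\alpha<1/e$. This real part equals $1$ if $\chi(\bb)=0$ and $-1/2$ otherwise, so
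\[
\Pr[\chi(\bb)\ne0]\ge\tfrac23(1-1/e)>\tfrac13 .
\]
Averaging over $z$ and $\chi$ and using Definition \ref{def:hiding}(a), we get $\E|\bb|\ge n/(3B)$. Also,
\[
\|\pi_z(\by)-\pi_z(\by')\|=\|\omega^{\bb}-\bzeta\|\ge\sqrt{3|\bb|}-\gamma\sqrt n .
\]
Since $\sqrt{|\bb|}\ge|\bb|/\sqrt n$, the mean of the left side is at least $(10/\sqrt3-1)\gamma\sqrt n>4\gamma\sqrt n$. But \eqref{eq:valid}, the assumed bound on $V_\Phi$ and the triangle inequality bound this mean by $(\gamma+2\gamma+\gamma)\sqrt n$, a contradiction.
\end{proof}

\section{Sparse Hiding Codes}\label{app:code}

We use two results on expanders.
\begin{itemize}
\item For fixed even $d\ge4$ and all large $n_0$, there is a simple connected $d$-regular graph on $n_0$ vertices whose eigenvalues other than $d$ have modulus at most $3\sqrt d$ \cite{friedman}.
\item Suppose that a $d$-regular graph on $n_0$ vertices has nontrivial eigenvalues of modulus at most $\lambda$, where $\lambda\ge\sqrt d$ and $2\le d\le\sqrt{n_0/(3\ln n_0)}$. Then all new eigenvalues of a random cyclic $\ell$-lift have modulus at most $C\lambda$, with probability at least $1-\ell e^{-cn_0/d^2}$ \cite[Thm.~2]{ackm}.
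\end{itemize}
A cyclic lift replaces each vertex by a \emph{fiber} $\mathbb Z_\ell$, and each edge by a shift matching between two fibers.

\begin{proof}[Proof of Proposition \ref{prop:code}]
\textbf{Construction.} Fix a sufficiently large even $d\ge100$. Take $n_0=\lceil C_0\log N\rceil$, with $C_0$ large in terms of $d$, and let $\ell$ be the largest odd integer with $8dn_0\ell\le N$. By the two results, some simple $d$-regular graph has a cyclic lift on $\nu=n_0\ell$ vertices whose nontrivial eigenvalues have modulus at most $d/100$. By the expander mixing lemma, the number $e(U)$ of edges inside a vertex set $U$ satisfies
\begin{equation}\label{eq:mix}
e(U)\le d|U|/100\qquad\text{if }|U|\le\nu/100 .
\end{equation}
No edge lies inside a fiber, and each vertex has at most one neighbor in any fiber.

Choose $\mathbf L\in\F^{d\times(d/2)}$ such that $|\mathbf L\mathbf s|\ge d/10$ for all $\mathbf s\ne\mathbf0$, and $\mathbf L^\top\bv\ne\mathbf0$ whenever $0<|\bv|<d/10$. At most $3^{0.4d}$ vectors in $\F^d$ have weight below $d/10$. A uniformly random matrix therefore fails with probability at most $2\cdot3^{-0.1d}<1$.

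Let $k=d\nu/2$, the number of edges. View $\bsig\in\F^k$ as a collection of blocks $\bsig_v\in\F^{d/2}$, one per vertex. Each vertex writes the $d$ symbols of $\mathbf L\bsig_v$ on its edges, in an order inherited from the base graph. Let $\bA\bsig\in\F^k$ record the sum of the two symbols on each edge. Thus $\bA^\top$ applies $\mathbf L^\top$ to the edges around each vertex, as in an expander code \cite{ss}.

Let $\bT$ be \emph{minus} the cyclic shift along fibers, acting on vertex-indexed or edge-indexed vectors. Then $\bA\bT=\bT\bA$ and $\bT^\top=\bT^{-1}$. Since $\ell$ is odd, $\bT^\ell=-\bI$. Hence $(\bI-\bT)\sum_{j<\ell}\bT^j=2\bI$, and $\bI-\bT$ is invertible. Put $n=2k=dn_0\ell$, which lies in $[N/16,N/8]$ for large $N$, and define
\[
\bG=\begin{bmatrix}\bA\\ \bI-\bT\end{bmatrix},\qquad \bH=\begin{bmatrix}\bI-\bT&-\bA\end{bmatrix}.
\]
All rows and columns have weight at most $d+2$, the matrix $\bG$ is injective, and $\bH\bG=\mathbf0$. If $(\bI-\bT)\bu=\bA\bv$, then $(\bu,\bv)=\bG(\bI-\bT)^{-1}\bv$. So $\operatorname{im}\bG=\ker\bH$. Define $\chi(\bG\bsig)=\sigma_i$, where the coordinate $i$ is uniform on $\{1,\dots,k\}$.

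\noindent\textbf{Expansion of $\bA$.} Suppose that $\bsig$ is nonzero exactly on a set $U$ of at most $\nu/100$ vertices. Each of them writes at least $d/10$ nonzero symbols, and cancellations occur only on edges inside $U$. By \eqref{eq:mix},
\begin{equation}\label{eq:e1}
|\bA\bsig|\ge d|U|/10-2e(U)\ge|U| .
\end{equation}

\noindent\textbf{Expansion of $\bA^\top$.} Let $|\bu|\le d\nu/2000$ and let $F$ be a fiber. We claim that
\begin{equation}\label{eq:e2}
\#\{v\notin F:(\bA^\top\bu)_v\ne\mathbf0\}\ge6|\bu|/d .
\end{equation}
Let $U$ be the set of vertices that meet at least $d/10$ edges of the support of $\bu$. Then $|U|\le20|\bu|/d\le\nu/100$. At most $e(U)+|U|\le2|\bu|/5$ edges have both ends in $U\cup F$. So at least $3|\bu|/5$ support edges have an end $v\notin U\cup F$. Such a vertex meets at least one and fewer than $d/10$ support edges, so $(\bA^\top\bu)_v\ne\mathbf0$. Counting these vertices gives \eqref{eq:e2}.

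\noindent\textbf{Condition (a).} Let $s=|\bG\bsig|$. We show that $|\bsig|\le150ds$. This is immediate if $s>\nu/300$. Otherwise put $\bsig^{(t)}=(\bI-\bT^t)\bsig$, so that
\[
|\bA\bsig^{(t)}|\le2s,\qquad|\bsig^{(t+1)}-\bsig^{(t)}|=|(\bI-\bT)\bsig|\le s .
\]
We claim that every $\bsig^{(t)}$ is supported on at most $2s$ vertices. This holds for $\bsig^{(0)}=\mathbf0$. If it holds for $t$, then $\bsig^{(t+1)}$ is supported on at most $3s\le\nu/100$ vertices, and \eqref{eq:e1} improves the count to $2s$. Since $\bsig^{(\ell)}=2\bsig$, we obtain $|\bsig|\le ds$. In both cases
\[
\Pr[\chi(\bG\bsig)\ne0]=|\bsig|/k\le300d\,|\bG\bsig|/n .
\]

\noindent\textbf{Condition (b).} A vector $\bq=(\bu,\bv)$ represents the functional $\sigma_i$ exactly when
\[
\bA^\top\bu+(\bI-\bT^{-1})\bv=\be_i .
\]
Let $s=|\bq|$. We show that $s\ge\ell/d$. This is immediate if $s>\nu/1000$, since $n_0>d\ge100$. Otherwise put $\boldsymbol\Sigma_t=\sum_{j<t}\bT^{-j}$ and $\bu^{(t)}=\boldsymbol\Sigma_t\bu$. Then
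\begin{equation}\label{eq:smear}
\bA^\top\bu^{(t)}=\boldsymbol\Sigma_t\be_i-(\bI-\bT^{-t})\bv .
\end{equation}
All the vectors $\boldsymbol\Sigma_t\be_i$ are supported on one fiber $F$. Hence $\bA^\top\bu^{(t)}$ is nonzero on at most $2s$ vertices outside $F$.

We claim that $|\bu^{(t)}|\le ds/3$ for all $t$. This holds for $t=0$. If it holds for $t$, then $|\bu^{(t+1)}|\le ds/3+s\le d\nu/2000$, and \eqref{eq:e2} gives $6|\bu^{(t+1)}|/d\le2s$.

At $t=\ell$, equation \eqref{eq:smear} reads $\boldsymbol\Sigma_\ell\be_i=\bA^\top\bu^{(\ell)}+2\bv$. The left side is nonzero on exactly $\ell$ vertices. The right side is nonzero on at most $2ds/3+s\le ds$ vertices. So $s\ge\ell/d$.

The code is therefore $(\ell/d,300d)$-hiding, and $\ell\ge cN/\log N$.
\end{proof}

\section{Local but Not Global Stability}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The graphs.} Take the $(w,B)$-hiding code of Proposition \ref{prop:code}, and put $\gamma=1/(10B)$. Start from the path $1,2,\dots,N$. Choose the $3n$ control nodes among the even nodes larger than $2$. Among the odd nodes, choose $2n$ signal nodes and $n/2$ further \emph{latent nodes}. This is possible because $N\ge8n$.

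Whenever $G_{ji}\ne0$, join the $i$-th latent node to the two signal nodes of coordinate $j$ by edges of weight $\kappa$. Give the edge $\{1,2\}$ weight $5\kappa$. Give weight $3\kappa$ to the other path edges that do not meet a control node. Here $\kappa=1/(5\Delta)$, and the constant $\Delta\ge3$ bounds the degrees as well as the row and column weights of $\bG$ and $\bH$. Section \ref{sec:encode} now defines $\bS(\by)$, $\cB$ and $\Q$.

The entries of $\bS(\by)/\kappa$ lie in the sets $\{0\}$, $\{1\}$, $[2,4]$ and $\{5\}$, which are at least one apart. A permutation that preserves these classes preserves the path and its first edge, so it is the identity. Hence
\begin{equation}\label{eq:rigid}
\|\bP^\top\bS(\by)\bP-\bS(\by')\|_2<\kappa\quad\Longrightarrow\quad\bP=\bI .
\end{equation}

\noindent\textbf{A smoothed random codeword.} Let $\beta=\gamma^2/(16\Delta)$. For $x\in\R$, let $s(x)$ be three times the standard normal distribution function, and put
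\[
\psi(x)=\lfloor s(x)\rfloor+\min\Big\{1,\frac{s(x)-\lfloor s(x)\rfloor}{\beta}\Big\}.
\]
This function is continuous and $(3/\beta)$-Lipschitz. Regard $\bG$ as a real matrix with entries in $\{-1,0,1\}$, and define entrywise
\[
\bxi(\bx)=\exp\big(\tfrac{2\pi\mathrm i}{3}\,\bG\,\psi(\bx_{\mathrm{lat}})\big)\in\T^n ,
\]
where $\bx_{\mathrm{lat}}$ is the restriction of $\bx$ to the latent nodes. Since $\|\bG\|_2\le\Delta$, the map $\bxi$ is $C$-Lipschitz.

For standard Gaussian $\bx$, the two summands in $\psi$ give $\psi(\bx_{\mathrm{lat}})=\bsig+\boldsymbol\vartheta$. Here $\bsig$ is uniform on $\{0,1,2\}^{n/2}$ and independent of $\boldsymbol\vartheta$, and each $\vartheta_i$ equals one with probability $1-\beta$. It follows that the law of $\bxi$ is invariant under multiplication by $\omega^{\bb}$, for $\bb\in\cC$. Moreover, each entry of $\bxi$ differs from the corresponding entry of $\omega^{\bG(\bsig+\mathbf1)}$ with probability at most $\Delta\beta$. Therefore
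\begin{equation}\label{eq:near}
\E\dist(\by\odot\bxi,\Orb(\by))\le2\sqrt{\Delta\beta n}=\gamma\sqrt n/2 .
\end{equation}

\noindent\textbf{Reading an orbit from a nearby GSO.} Put $\rho=\kappa/(100\Delta)$. Call $(\bP,\by)$ a \emph{reference} for $\bS$ if $\|\bP^\top\bS\bP-\bS(\by)\|_2\le3\rho$. By \eqref{eq:rigid}, all references for $\bS$ have the same $\bP$.

Fix one edge at each control node. Reading these entries of $\bP^\top\bS\bP$, dividing by $\kappa$ and subtracting $3$ gives a vector $\hat J\in\mathbb C^{n+r}$ that depends only on $\bS$. For any reference,
\[
\|\hat J-J(\by)\|_\infty\le3\sqrt2\rho/\kappa\le0.05/\Delta .
\]
Define
\[
\hat y_j=y_j\exp\big(\tfrac{\mathrm i}{3}\operatorname{Arg}(\hat J_j/y_j^3)\big),\qquad j=1,\dots,n .
\]
Then $\hat y_j^3=\hat J_j/|\hat J_j|$ and $|\hat y_j-y_j|\le0.03/\Delta$. Consequently $|\hat\by^{\bh_a}-\hat J_{n+a}|\le0.05$ for every row $\bh_a$.

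A second reference yields a vector $\hat\by'$ with the same cubes, so $\hat\by'=\omega^{\bb}\odot\hat\by$ for some $\bb\in\F^n$. The last bound gives $|\omega^{\langle\bh_a,\bb\rangle}-1|\le0.1$ for all $a$, so $\bb\in\cC$. Thus $\Orb(\hat\by)$ does not depend on the reference.

Finally, $\operatorname{Arg}$ is $2$-Lipschitz on the disk of radius $1/2$ about $1$. If $\bS$ and $\tS$ are read with a common reference, then
\begin{equation}\label{eq:read}
\|\hat\by(\bS)-\hat\by(\tS)\|_\infty\le\|\bS-\tS\|_2/\kappa .
\end{equation}

\noindent\textbf{The model and part (i).} Let
\begin{align*}
\delta(\bS)&=\min_{\bP,\by}\|\bP^\top\bS\bP-\bS(\by)\|_2,\\
\tau(\bS)&=\max\{0,\,1-\delta(\bS)/\rho\}.
\end{align*}
The cutoff $\tau$ is permutation invariant and $(1/\rho)$-Lipschitz. If $\bS$ has a reference $(\bP,\by)$, put
\begin{equation}\label{eq:f}
f(\bx;\bS)=\tau(\bS)\,\bP\big(\hat\by\odot\bxi(\bP^\top\bx)\big),
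\end{equation}
and let $\mu_{\bS}$ be the law of $f(\bx_0;\bS)$. By the invariance of the law of $\bxi$, this distribution does not depend on the reference. If $\bS$ has no reference, then $\tau(\bS)=0$, and we let $\mu_{\bS}$ be the point mass at zero. The model is equivariant, because $(\bP_1^\top\bP,\by)$ is a reference for $\bP_1^\top\bS\bP_1$.

Consider the ball of radius $\rho$ about $\bS_0$. If $\delta(\bS_0)\ge2\rho$, then $\tau$ vanishes on the ball and we take $f=\mathbf0$. Otherwise a single reference serves the whole ball, and we use it in \eqref{eq:f}. Then \eqref{eq:local} follows from \eqref{eq:read} and the Lipschitz bounds on $\tau$ and $\bxi$. Each signal node uses $\bx$ at no more than $\Delta$ latent nodes, and the corresponding entries of $\bS$ are at least $\kappa-3\rho>0$. This proves (i). Dividing the segment between any two GSOs into pieces of length at most $\rho$ proves \eqref{eq:stable}.

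\noindent\textbf{Part (ii).} For $\bS=\bS(\by)$, the distribution $\mu_{\bS}$ is the law of $\by\odot\bxi$. Choose $c\le\gamma/8$, so that $c\sqrt N\le\gamma\sqrt n/2$. Then $c$-accuracy and \eqref{eq:near} imply \eqref{eq:valid}. Proposition \ref{prop:chaos}(i), with $w\ge cN/\log N$, gives \eqref{eq:global} after decreasing $c$.

For the last assertion, if $t\ge3\Delta^2$, apply Proposition \ref{prop:chaos}(ii) with $s=\lfloor t/(3\Delta^2)\rfloor$. For small $c$, the condition $t\le cN$ ensures $s\le\gamma^2n/4$. If $t<3\Delta^2$ and $c$ is small, the claimed bound exceeds one.
\end{proof}

\section{General Upper Bound}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $p_{\bS}$ be the density of $\mu_{\bS}*\mathcal N(\mathbf0,\eta^2\bI)$. Two Gaussians with covariance $\eta^2\bI$ and means $\bx,\bx'$ are at total variation distance at most $\|\bx-\bx'\|/(\eta\sqrt{2\pi})$. Integrating over an optimal coupling gives
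\[
\mathrm{TV}(p_{\bS},p_{\tS})\le W_2(\mu_{\bS},\mu_{\tS})/(\eta\sqrt{2\pi}).
\]
Let the seed be a unit-rate Poisson process of points $(\bx,h,t)\in\R^N\times\R_+\times\R_+$. Among the points with $h\le p_{\bS}(\bx)$, select the one with least $t$, and output the projection of its location $\bx$ onto $[-1,1]^N$. The selected location has density $p_{\bS}$. The projection does not increase distances to points of the cube, so the sampler is $\eta$-accurate.

The selections for $\bS$ and $\tS$ agree if the earliest point below $\max\{p_{\bS},p_{\tS}\}$ also lies below $\min\{p_{\bS},p_{\tS}\}$. This fails with probability at most $2\,\mathrm{TV}(p_{\bS},p_{\tS})$. The cube has diameter $2\sqrt N$, so
\[
V_\Phi(\bS,\tS)\le(2\sqrt N/\eta)\,W_2(\mu_{\bS},\mu_{\tS}).
\]
The claim follows from \eqref{eq:stable}.
\end{proof}

\section{Sharp Gap Under Frobenius Stability}\label{app:frob}

We use three known results.
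\begin{itemize}
\item \emph{Good locally testable codes} \cite[Thm.~1]{pk2}; see \cite{dellm} for an independent binary construction. For infinitely many $n$ there is a code $\cC=\ker\bH\subseteq\F^n$ of dimension at least $n/4$ and minimum distance at least $cn$. The matrix $\bH$ has $\Theta(n)$ rows and bounded row and column weights, and $|\bH\be|\ge c\min_{\bb\in\cC}|\be-\bb|$ for all $\be$.
\item \emph{Robustly self-ordered graphs} \cite{gw}. For every large $n'$ there is a graph of degree at most $C$, with between $n'$ and $Cn'$ nodes, whose edge set differs in at least $ct$ edges from its image under any permutation that moves $t$ nodes.
\item \emph{Kirszbraun's theorem} \cite{kirszbraun}. A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
\end{itemize}

For two multisets of the same finite size in $\R^N$, let $d_\infty$ be the minimum, over matchings, of the largest distance between matched points. This is a complete metric.

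\begin{lemma}[Extension of separated multivalued maps]\label{lem:ext}
Let $X$ be a compact subset of a Euclidean space. Let $Z$ assign to each point of $X$ a set of $q$ points of $\R^N$ at mutual distances at least $D$, and suppose that $Z$ is $L$-Lipschitz for $d_\infty$. Then $Z$ has a $2L$-Lipschitz extension to the closed $\rho$-neighborhood of $X$, where $\rho=D/(100L)$.
\end{lemma}

\begin{proof}
It suffices to add one point at a time along a countable dense subset, and then extend by continuity. Suppose that $Z$ is $2L$-Lipschitz on a set $X'\supseteq X$ within the neighborhood. Let $p$ be a new point, and choose $b\in X$ within $\rho$ of $p$.

For $x\in X'$ within $6\rho$ of $p$, label the points of $Z(x)$ as $Z_1(x),\dots,Z_q(x)$ so that $\|Z_i(x)-Z_i(b)\|\le14L\rho$. For two such points $x,x'$, an optimal matching moves each point by at most $24L\rho$. Points with different labels are at least $D-28L\rho=72L\rho$ apart, so the matching respects the labels. Each $Z_i$ is therefore $2L$-Lipschitz on this part of $X'$. Extend each one to $p$ by Kirszbraun's theorem. This defines $Z(p)$.

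For $x\in X'$ with $\|x-p\|>6\rho$, choose $b'\in X$ within $\rho$ of $x$. Passing through $b$ and $b'$ gives
\begin{align*}
d_\infty(Z(p),Z(x))&\le2L\rho+L(\|p-x\|+2\rho)+2L\rho\\
&\le2L\|p-x\|.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frob}]
\textbf{The graphs.} Take one of the locally testable codes, and a robustly self-ordered graph on $N=\Theta(n)$ nodes. The graph has bounded degree and at most one isolated node. If $N/n$ is large enough, it contains the control and signal nodes required in Section \ref{sec:encode}. Give the remaining edges weight $3\kappa$. This defines $\cB$.

\noindent\textbf{The orbits are Lipschitz in the graph.} We claim that, for all $\by,\by'$ and $\bP$,
\begin{equation}\label{eq:orb}
d_\infty(\Orb(\by),\bP\Orb(\by'))\le Ch,
\end{equation}
where $h=\|\bS(\by)-\bP\bS(\by')\bP^\top\|_F$.

Suppose that $\bP$ moves $t$ nodes. All edge weights are at least $2\kappa$, so robust self-ordering gives $t\le Ch^2$. Bounded degree gives $\|\bP\bS(\by')\bP^\top-\bS(\by')\|_F^2\le Ct$. Hence $\|\bS(\by)-\bS(\by')\|_F\le Ch$, and so $\|J(\by)-J(\by')\|\le Ch$.

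Choose $\be\in\F^n$ such that the angle between $y_j'$ and $\omega^{e_j}y_j$ is at most $\pi/3$ for each $j$. Then $|y_j'-\omega^{e_j}y_j|\le|(y_j')^3-y_j^3|$, so $\|\by'-\omega^{\be}\odot\by\|\le Ch$. The map $\by\mapsto(\by^{\bh_a})_a$ is $\Delta$-Lipschitz on $\T^n$. Therefore
\begin{align*}
\sqrt{3|\bH\be|}&=\big\|\big((\omega^{\be}\odot\by)^{\bh_a}-\by^{\bh_a}\big)_a\big\|\\
&\le\Delta\|\omega^{\be}\odot\by-\by'\|+\|J(\by')-J(\by)\|\le Ch .
\end{align*}
Local testability gives $\bb\in\cC$ with $|\be-\bb|\le Ch^2$, so $\|\by'-\omega^{\bb}\odot\by\|\le Ch$. Multiplying both points by $\omega^{\bb'}$, for each $\bb'\in\cC$, matches the two orbits at this distance. Finally, $\bP$ moves any point of the cube by at most $2\sqrt t\le Ch$. This proves \eqref{eq:orb}.

\noindent\textbf{Extension to all GSOs.} Let $X$ be the compact set of all matrices $\bP\bS(\by)\bP^\top$, and put $Z(\bP\bS(\by)\bP^\top)=\bP\Orb(\by)$. By \eqref{eq:orb} and relabeling, $Z$ is well defined, equivariant and $C$-Lipschitz for the Frobenius norm. The minimum distance of the code makes its points $c\sqrt N$-separated. Lemma \ref{lem:ext} extends $Z$ to a neighborhood of $X$ of radius $\rho\ge c\sqrt N$.

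Project the points of $Z(\bS)$ onto $[-1,1]^N$, multiply them by $1-\dist_F(\bS,X)/\rho$, and let $\mu'_{\bS}$ be uniform on the resulting multiset. Outside the neighborhood, let $\mu'_{\bS}$ be the point mass at zero. The cutoff adds at most $\sqrt N/\rho\le C$ to the Lipschitz constant, so $\mu'$ satisfies \eqref{eq:frob}.

Let $\mu_{\bS}$ be the law of $\bP\bx$, where $\bP$ is uniform on $\cP$ and $\bx\sim\mu'_{\bP^\top\bS\bP}$. This model is equivariant, and it satisfies \eqref{eq:frob} by mixing couplings. It agrees with $\mu'$ on $X$. In particular, $\mu_{\bS(\by)}$ is uniform on $\Orb(\by)$.

\noindent\textbf{Instability.} For a small constant $c_0$, fewer than $3^{n/4}$ vectors of $\F^n$ have weight below $w=c_0n$. The code has at least $3^{n/4}$ linear functionals, so one of them, $\chi$, satisfies Definition \ref{def:hiding}(b). This fixed $\chi$ also satisfies (a) with a constant $B$, because nonzero codewords have weight at least $cn$.

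For small $c$, a sampler that is $c$-accurate on $\cB$ satisfies \eqref{eq:valid}. Take $\cA=\cB$, $\varepsilon=\Delta\sqrt{56/w}$ and $s=\lceil2/c_0\rceil$ in Proposition \ref{prop:chaos}. These choices are admissible for large $n$. Either conclusion would give $1\le e^{-1}$, so both hypotheses on $V_\Phi$ fail. This yields (i) and (ii).
\end{proof}

\section{Regular Flows}\label{app:flow}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
For (i), take the map $f$ constructed for the given ball in Appendix \ref{app:main}. Let $\boldsymbol\Pi$ project onto its latent coordinates, which are the same throughout the ball. Take $\boldsymbol\Pi=\mathbf0$ if $f=\mathbf0$. Then $f$ depends on $\bx$ only through $\boldsymbol\Pi\bx$, and $\boldsymbol\Pi f=\mathbf0$. Define
\[
u_t(\bx;\bS)=\begin{cases}
-3\log(1/\eta)\,(\bI-\boldsymbol\Pi)\bx,&0\le t<\frac13,\\
3f(\bx;\bS),&\frac13\le t<\frac23,\\
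-3\log(1/\eta)\,\boldsymbol\Pi\bx,&\frac23\le t\le1 .
\end{cases}
\]
The latent coordinates do not move before time $2/3$, so $\bx_1=f(\bx_0;\bS)+\eta\bx_0$. Hence the flow is $\eta$-accurate. The first and last phases are nonexpansive and do not depend on $\bS$. Thus \eqref{eq:local} gives $m,\Gamma\le C$ and $M\le C\log(e/\eta)$. Also $\|\bx_t\|\le\|\bx_0\|+\sqrt N$, so we may take $R=2$.

For (ii), apply Corollary \ref{cor:cover} with $\Lambda=\max\{1,\Omega\Gamma(1+R)\}$, which is valid by \eqref{eq:gronwall}. Since $\Q(\cA)\ge1/2$, we get $\Lambda\ge c\sqrt{N/\log N}$, and this exceeds one for large $N$. The last assertion follows by taking $m=M$ and using $\Omega\le e^M$.
\end{proof}

\end{document}
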